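\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Olog}{\tilde{\mathcal{O}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Dev}{\mathrm{Dev}}

\title{Reinforcement Learning with Lookahead Information:\\ Minimax Regret for Every Number of Episodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic tabular reinforcement learning in which the agent is shown the rewards, or the next states, of all actions before it acts. \citet{merlis24} identified the optimal regret rates for these models. With $S$ states, $A$ actions and horizon $H$, those bounds contain additive terms of order $H^3S^2A$ and $H^3S^4A^3$, which dominate until the number of episodes $K$ is a high-degree polynomial in the size of the problem. We remove both terms. For every $K$, one polynomial-time algorithm has regret $\Olog(\sqrt{H^3SAK})$ with reward lookahead and $\Olog(\sqrt{H^2S(H+A)K})$ with transition lookahead. Capped at $HK$, these bounds are minimax optimal up to logarithmic factors over the whole range of $K$. The main difficulty is transition lookahead, where the optimistic values depend on $SAH$ adaptively sampled reward estimates. We handle it by chaining over the entire history of these values, using covers that record only a few timesteps at a coarse precision.
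\end{abstract}

\section{Introduction}
In many sequential decision problems, the immediate outcome of each action is announced before the agent commits to one. A buyer sees the quoted prices, and a driver sees which roads are open. An agent that plans around this \emph{lookahead information} can earn far more than one that ignores it \citep{value24}. A learner should therefore be compared with the best policy that receives the same information.

\citet{merlis24} proved regret bounds against this benchmark for episodic tabular Markov decision processes (MDPs) with one-step reward or transition lookahead. The leading terms are optimal, but they lead only after a long burn-in. With reward lookahead this takes about $H^3S^3A$ episodes, and with transition lookahead about $H^4S^7A^6/(H+A)$ episodes. In the second case, the bound exceeds the trivial bound $HK$ for all $K\le H^2S^4A^3$.

We show that no burn-in is needed. The bounds compare as follows, with logarithmic factors omitted.
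\begin{center}
\begin{tabular}{lll}
\toprule
Lookahead & \citet{merlis24} & This work (upper and lower bound)\\
\midrule
Reward & $\sqrt{H^3SAK}+H^3S^2A$ & $\min\{HK,\sqrt{H^3SAK}\}$\\
Transition & $\sqrt{H^2S(H+A)K}+H^3S^4A^3$ & $\min\{HK,\sqrt{H^2S(H+A)K}\}$\\
\bottomrule
\end{tabular}
\end{center}
Up to absolute constants, our upper bounds are never larger than the earlier ones, even when logarithms are counted. With transition lookahead, they show that $\Olog(S(H+A))$ episodes bring the average regret below any fixed fraction of $H$.

For reward lookahead, we adapt the method by which \citet{zhang24} removed the burn-in from standard reinforcement learning (RL). For transition lookahead, the same adaptation leaves an additive term $H^2SA$. When $A=H$, this term spoils the rate for all $K$ between $SH$ and $SH^3$. Our main technical contribution is a multi-scale covering argument that removes it.

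\textbf{Outline.} Section~\ref{sec:setting} defines the models and Section~\ref{sec:menu} places them in one framework. Section~\ref{sec:reward} gives the algorithm and treats reward lookahead. Section~\ref{sec:transition} treats transition lookahead and states the general upper bound and the lower bounds. Section~\ref{sec:conclusions} lists open questions. Complete proofs are in the appendix.

\paragraph{Related Work.}
The closest work is \citet{merlis24}, from which we take the models, their Bellman equations and the idea of planning with the empirical distribution of the observations. \citet{merlis26} obtained the rate $\Olog(\sqrt{H^3SK})$ when rewards and transitions are revealed together, and introduced adaptive batching policies for multi-step lookahead. Both settings are also covered by our general bound, with no additive term. In both, every reward is seen before it is collected, so the main difficulty of this paper is absent. \citet{pla26a} and \citet{lu26} study multi-step transition lookahead or predictions under other objectives and sampling models, and \citet{pla26b} give PAC bounds for discounted MDPs with exogenous contexts.

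Without lookahead, \citet{zhang24} proved the bound $\Olog(\sqrt{H^3SAK})$ for all $K$. We use their doubling batches and their union bound over update schedules, which they call profiles. We also use the monotone bonus of the MVP algorithm \citep{zhang21}, and a self-bounding variance argument of the kind found in these two papers. \citet{chen26} obtain the same all-range rate with random action sets. Transition lookahead can be encoded by random action sets \citep{boutilier18,merlis24}, but the encoding has $SA$ actions, for which that rate becomes $\sqrt{H^3S^2AK}$. In another direction, \citet{zamir26} remove the logarithms from the leading term of standard RL, keeping an additive term $\Olog(H^3S^2A)$.

Some ingredients of our covering argument are classical. Optimistic values that never increase appear in \citet{azar17}, chaining goes back to \citet{dudley67}, and selecting the lightest residue class of layers is the shifting device of \citet{baker94}. We have not seen them combined to bound the entropy of the history of optimistic values.

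\section{Setting and Notations}
\label{sec:setting}
We follow \citet{merlis24}. An MDP has $S$ states, $A$ actions and horizon $H$. At step $h$ and state $s$, the environment draws a reward vector $(R(a))_a\in[0,1]^A$ and a vector of next states $(s'(a))_a$. Playing $a$ earns $R(a)$ and leads to $s'(a)$. The laws of the two vectors are unknown and depend on $(h,s)$. Draws are independent across steps and episodes, while the coordinates of each vector may be arbitrarily dependent.

\paragraph{Reward Lookahead.} The agent sees $(R(a))_a$ before acting, and afterwards sees only the state it reaches. The two vectors are independent of each other.

\paragraph{Transition Lookahead.} The agent sees $(s'(a))_a$ before acting, and afterwards sees only the reward it earns. The two vectors are again independent.

\paragraph{Joint Lookahead.} The agent sees both vectors before acting. Here they may be dependent.

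\medskip
In each model, a policy maps the step, the state and the current observation to a distribution over actions. Let $V_1^\pi(s)$ be its expected total reward from $s$, and let $V_1^*(s)$ be the maximum over such policies. The learner plays $\pi^k$ in episode $k$, starting from an arbitrary state $s_1^k$ that may depend on the past. Its regret is
\[
\Reg(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big)\le HK.
\]
We write $\Reg^R$, $\Reg^T$ and $\Reg^{RT}$ for the three models.

\paragraph{Other Notations.} For a distribution $P$, the mean and variance of a function $f$ are $Pf$ and $\Var_P(f)$. We write $[n]=\{1,\dots,n\}$ and $[z]_+=\max\{z,0\}$, and a minimum over an empty set is $+\infty$. The symbols $\Ocal$, $\lesssim$ and $\gtrsim$ suppress absolute constants, and $\Olog$ also suppresses logarithmic factors.

\section{Comparing the Lookahead Models}
\label{sec:menu}
The models differ in the number of places where something random is revealed, and in the number of rewards that stay hidden until they are collected. The following framework makes these two numbers explicit.

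A \emph{menu process} of depth $D$ has disjoint, finite, nonempty layers of \emph{nodes} $\X_1,\dots,\X_D$ and a terminal layer $\X_{D+1}=\{\bot\}$. Let $N=\sum_{h\le D}|\X_h|$, so that $N\ge D$. There are $M\ge0$ \emph{arms}. Each arm $i$ belongs to one layer and has an unknown reward distribution on $[0,1]$ with mean $r(i)$. A null arm $0$, not counted in $M$, always pays zero.

At a node $x\in\X_h$, the agent is shown a \emph{menu} $\omega$, freshly drawn from an unknown law $P_x$. A menu is a finite nonempty list of \emph{options} $(\rho,i,y)$. Here $\rho\ge0$ is a visible reward, $i$ is the null arm or an arm of layer $h$, and $y\in\X_{h+1}$. The agent picks an option, receives $\rho$, receives and observes a fresh sample from arm $i$, and moves to $y$. Episodes start at arbitrary nodes of $\X_1$. We assume that the visible rewards along any path of possible options sum to at most $D$, so all values lie in $[0,2D]$. We regard each menu as labeled by its node. Policies and regret are defined as in Section~\ref{sec:setting}.

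For arm values $u$ with $u(0)=0$ and node values $V$, define a function on menus by
\[
F_{u,V}(\omega)=\max_{(\rho,i,y)\in\omega}\{\rho+u(i)+V(y)\}.
\]
Propositions 1 and 2 of \citet{merlis24} then take the following common form.

\begin{proposition}
\label{prop:dp}
The optimal values satisfy $V^*(\bot)=0$ and $V^*(x)=P_xF^*$, where $F^*=F_{r,V^*}$. It is optimal to pick an option that attains $F^*(\omega)$.
\end{proposition}
\begin{proof}
Any policy satisfies $V^\pi(x)=\E[\rho+r(i)+V^\pi(y)]$, where $(\rho,i,y)$ is its choice at $x$. By backward induction this is at most $P_xF^*$, with equality for the stated policy.
\end{proof}

The three models are menu processes. In each encoding, all nodes after step $H$ are identified with $\bot$.

\paragraph{Reward lookahead.} The node $(h,s)$ offers the options $(R(a),0,(h,s,a))$, one for each action. The node $(h,s,a)$ offers the single option $(0,0,(h+1,s'(a)))$. Thus $D=2H$, $N=SH(A+1)$ and $M=0$.

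\paragraph{Transition lookahead.} There is an arm for each triple $(h,s,a)$. The node $(h,s)$ offers the options $(0,(h,s,a),(h+1,s'(a)))$. Thus $D=H$, $N=SH$ and $M=SAH$.

\paragraph{Joint lookahead.} The node $(h,s)$ offers the options $(R(a),0,(h+1,s'(a)))$. Thus $D=H$, $N=SH$ and $M=0$.

\medskip
Each encoding preserves the policies, their values and the regret, and uses only feedback that the agent receives.

\section{Planning and Learning with Reward Lookahead}
\label{sec:reward}
We describe the algorithm for a general menu process. It uses optimistic arm estimates $\bar r^k$ with $\bar r^k(0)=0$. Reward lookahead has no other arms, so we defer their estimates to Section~\ref{sec:transition}.

\subsection{Regret-Minimization with Reward Lookahead}
Split the menus seen at a node $x$ into \emph{batches}. Batch $j\ge0$ consists of the $2^j$ menus seen at visits $2^j,\dots,2^{j+1}-1$, and $\hat P_{x,j}$ is its empirical distribution. If $x$ was visited $n^{k-1}(x)$ times before episode $k$, its number of complete batches is
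\[
J^k(x)=\lfloor\log_2(n^{k-1}(x)+1)\rfloor .
\]
Set $B=4D$, $\beta_j=\ln\frac{16(N+M)(j+1)^2}{\delta}$ and $\alpha_j=16\beta_j/2^j$. Each batch gives an optimistic estimate of $P_xf$:
\begin{equation}
\label{eq:U}
U_{x,j}(f)=\hat P_{x,j}f+\max\Big\{\sqrt{\alpha_j\Var_{\hat P_{x,j}}(f)},\ \alpha_jB\Big\}.
\end{equation}
Algorithm~\ref{alg} uses the smallest available estimate. As a result, its values never increase from one episode to the next.

\begin{algorithm}[ht]
\caption{Monotonic Value Propagation with Decreasing Values (MVP-D)}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Require:} $\delta\in(0,1)$
\FOR{$k=1,2,\dots$}
\STATE Set $\bar V^k(\bot)=0$ and $\bar r^k(0)=0$, and compute $\bar r^k(i)$ for the other arms by \eqref{eq:rbar}
\FOR{$h=D,\dots,1$ and $x\in\X_h$}
\STATE With $\bar F^k=F_{\bar r^k,\bar V^k}$, set $\bar V^k(x)=\min\big\{2D,\ \min_{0\le j<J^k(x)}U_{x,j}(\bar F^k)\big\}$
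\ENDFOR
\FOR{$h=1,\dots,D$}
\STATE At $x_h^k$, observe the menu $\omega_h^k$ and pick the first option $(\rho_h^k,i_h^k,x_{h+1}^k)$ that attains $\bar F^k(\omega_h^k)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Planning evaluates each stored menu once. In our three models, episode $k$ takes $\Ocal(AH(S+k))$ arithmetic operations.

\begin{theorem}
\label{thm:R}
With reward lookahead, with probability at least $1-\delta$, MVP-D satisfies for all $K\ge1$
\[
\Reg^R(K)\le\Ocal\Big(\sqrt{H^3SAK}\,\ln\frac{eSAHK}{\delta}\Big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:regret}. This is the bound in Theorem 1 of \citet{merlis24} with the additive term deleted.

\subsection{Proof Concepts}
\label{sec:conceptsR}
The hard part of the regret is the sum of the errors $(\hat P_{x,j}-P_x)\bar F^k$ over the visited nodes, because $\bar F^k$ depends on the data in $\hat P_{x,j}$. Controlling each error uniformly over all next-step values costs a factor of $S$ at every node, which produces a burn-in.

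We follow \citet{zhang24} and fix the \emph{schedule} $(J^k(x))_{k,x}$ instead. When $M=0$ and the schedule is fixed, the restriction of $\bar F^k$ to layer $h$ depends only on samples from later layers. It is therefore independent of the batches of layer $h$. There are $\exp(\Olog(N))$ schedules, and the union bound over them is paid once for the entire sum. The variances along an episode add up to about $D^2$, so the sum is $\Olog(\sqrt{D^2NK}+DN)$. The first term dominates whenever the bound is nontrivial.

\section{Planning and Learning with Transition Lookahead}
\label{sec:transition}
With transition lookahead, a visit to a state reveals the transitions of all actions but the reward of only one. The transition counts therefore no longer determine how much is known about the rewards.

\subsection{Regret-Minimization with Transition Lookahead}
Let $n^{k-1}(i)$ be the number of pulls of arm $i$ before episode $k$, and let $\Sigma_{i,j}$ be the sum of its first $2^j$ rewards. MVP-D uses
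\begin{equation}
\label{eq:rbar}
\bar r^k(i)=\min\Big\{1,\ \min_{j\ge0:\,2^j\le n^{k-1}(i)}2^{-j}\Big\lceil\Sigma_{i,j}+\sqrt{2^j\beta_j}\Big\rceil\Big\}.
\end{equation}
Our main result is the following.

\begin{theorem}
\label{thm:T}
With transition lookahead, with probability at least $1-\delta$, MVP-D satisfies for all $K\ge1$
\[
\Reg^T(K)\le\Ocal\Big(\sqrt{H^2SK}\big(\sqrt H+\sqrt A\big)L_0+\min\Big\{H^2SAL_0^2,\ \sqrt{H^3SKL_0}\,\ln(2H)\Big\}\Big),
\]
where $L_0=\ln\frac{eSAHK}{\delta}$. In particular, $\Reg^T(K)\le\Ocal\big(\sqrt{H^2S(H+A)K}\,L_0^{3/2}\big)$ for all $K\ge1$.
\end{theorem}
The first entry of the minimum shows that the bound is never worse than Theorem 2 of \citet{merlis24}. The second entry removes the burn-in. Both of our theorems are special cases of one bound, proved in Appendix~\ref{app:regret}.

\begin{theorem}
\label{thm:general}
In any menu process, with probability at least $1-\delta$, MVP-D satisfies for all $K\ge1$
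\[
\Reg(K)\le\Ocal\Big(L\sqrt{D^2NK}+L\sqrt{DMK}+\min\Big\{DML^2,\ \sqrt{D^2NKL}\,\ln(2D)\Big\}\Big),
\]
where $L=\ln\frac{e(N+M)K}{\delta}$.
\end{theorem}
For joint lookahead this gives $\Reg^{RT}(K)\le\Ocal(\sqrt{H^3SK}\ln\frac{eSHK}{\delta})$, so the rate of \citet{merlis26} holds for every $K$. All three bounds are optimal up to logarithmic factors.

\begin{proposition}
\label{prop:lower}
Let $S\ge4$, $A\ge2$, $H\ge4$ and $K\ge1$. In each model and for every learner, there are an MDP and a fixed sequence of initial states such that, respectively,
\begin{align*}
\E[\Reg^R(K)]&\gtrsim\min\{HK,\sqrt{H^3SAK}\},\\
\E[\Reg^T(K)]&\gtrsim\min\{HK,\sqrt{H^2S(H+A)K}\},\\
\E[\Reg^{RT}(K)]&\gtrsim\min\{HK,\sqrt{H^3SK}\}.
\end{align*}
\end{proposition}
The hard instances are variants of those in \citet{domingues21} and \citet{merlis24}. Appendix~\ref{app:lower} gives a proof that covers all $K$.

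\subsection{Proof Concepts}
The schedule no longer determines $\bar F^k$ from the later samples. We must also say when each arm was pulled, and this depends on the menus of earlier layers. An exact description of the history $(\bar F^k)_{k\le K}$ takes $\Olog(N+M)$ bits. Used as in Section~\ref{sec:conceptsR}, it gives $\sqrt{D^2(N+M)K}\approx\sqrt{H^3SAK}$. Used only on $\bar F^k-F^*$, it gives the additive term $DM=H^2SA$.

We show that far fewer bits describe the history up to an error of $2m$, for any integer $m\ge1$. Call every $m$-th layer a \emph{checkpoint}, choosing the offset so that these layers hold at most $N/m$ nodes. Record the values of these nodes, rounded to multiples of $m$. Since the values never increase, each rounded value changes at most $2D/m$ times during the entire run. Between checkpoints, rerun the planning with all arm rewards set to zero. The operator \eqref{eq:U} does not expand distances, so each layer adds an error of at most one. Together with the schedule, this description takes
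\[
\Olog\big(N+ND/m^2\big)
\]
bits, regardless of the number of arms.

We then write $\bar F^k$ as a telescoping sum of such approximations, for dyadic $m$ between $1$ and about $\sqrt D$. The coarsest one takes $\Olog(N)$ bits and is handled as in Section~\ref{sec:conceptsR}. The difference between two consecutive ones has size $\Ocal(m)$. Over $DK$ steps, its error is therefore of order
\[
m\sqrt{DK\,(N+ND/m^2)}\lesssim\sqrt{D^2NK},
\]
up to logarithms. Both savings of a factor $m$ are needed here. The exact description is used only for the last remainder, which has size $\Ocal(1)$. The arms then contribute just $\sqrt{DMK}$.

\section{Conclusions and Future Work}
\label{sec:conclusions}
We determined the minimax regret with one-step reward, transition and joint lookahead for every number of episodes, up to logarithmic factors. We do not claim that these factors are optimal. It would be interesting to combine our covers with the bonuses of \citet{zamir26}. Our proof also relies on separate data for each timestep. When the dynamics are shared between timesteps, our upper bounds remain valid, but we do not obtain the better rates that sharing should allow.

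\appendix

\section{Structure of the Appendix}
Appendix~\ref{app:upper} proves Theorem~\ref{thm:general} and deduces Theorems~\ref{thm:R} and~\ref{thm:T}. It uses three good events: one for optimism, one for martingale terms and one for the covers. The new steps are Lemma~\ref{lem:cover} and Step 4 of the regret analysis. Appendix~\ref{app:lower} proves the lower bounds. Appendix~\ref{app:aux} proves three auxiliary lemmas, and Appendix~\ref{app:existing} states two inequalities from the literature.

\section{Proofs of the Upper Bounds}
\label{app:upper}

\subsection{Data Generation Process}
\label{app:data}
Before the interaction, draw an infinite i.i.d.\ \emph{tape} of menus for each node and of rewards for each arm, all independently. The $n$-th visit to a node, or pull of an arm, reveals the $n$-th entry of its tape. This does not change the law of the interaction, and it defines $\hat P_{x,j}$, $U_{x,j}$ and $\Sigma_{i,j}$ for all $j\ge0$.

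Let $\Fcal_{k,h}$ be the history up to the arrival at $x_h^k$, before the menu is shown. The estimates of episode $k$ are $\Fcal_{k,1}$-measurable. Given $\Fcal_{k,h}$, the menu $\omega_h^k$ has law $P_h^k:=P_{x_h^k}$.

For a given $K$, sums over $(k,h)$ range over $[K]\times[D]$, and $\sum'$ omits the first visit to each node. For the remaining visits, let $j_h^k=J^k(x_h^k)-1$ be the latest complete batch and let $\hat P_h^k=\hat P_{x_h^k,j_h^k}$. With $\bar J=\lfloor\log_2K\rfloor+1\lesssim L$, we have $0\le j_h^k<\bar J$. Batch $j$ is the latest one only while batch $j+1$ is being filled, so
\begin{equation}
\label{eq:uses}
\big|\{(k,h):x_h^k=x,\ j_h^k=j\}\big|\le2^{j+1}\qquad\text{for all $x$ and $j\ge0$.}
\end{equation}
For a sequence $f=(f^k)_{k\le K}$ of functions on menus, define
\[
\Dev(f)=\sideset{}{'}\sum_{k,h}\big[(\hat P_h^k-P_h^k)f^k\big]_+,\qquad
\V(f)=\sum_{k,h}\Var_{P_h^k}(f^k),\qquad
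\hat\V(f)=\sideset{}{'}\sum_{k,h}\Var_{\hat P_h^k}(f^k).
\]
The functional $\Dev$ is subadditive. Also $\V(f+g)\le2\V(f)+2\V(g)$, and likewise for $\hat\V$. We write $\bar F=(\bar F^k)_{k\le K}$ and view $F^*$ as a constant sequence. We always have $\bar r^k\in[0,1]$ and $\bar V^k\in[0,2D]$, so $\bar F^k$ and $F^*$ take values in $[0,B]$.

\subsection{The First Good Event -- Concentration}
Let $\G_1$ be the event that, for all arms $i$, nodes $x$ and $j\ge0$,
\[
|\Sigma_{i,j}-2^jr(i)|\le\sqrt{2^j\beta_j}\qquad\text{and}\qquad U_{x,j}(F^*)\ge P_xF^*.
\]
\begin{lemma}
\label{lem:G1}
$\Pr(\G_1)\ge1-\delta/4$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, the first condition fails for a given $(i,j)$ with probability at most $2e^{-2\beta_j}$. The second condition always holds for $j=0$, since $\alpha_0\ge1$. For $n=2^j\ge2$, let $\hat\sigma^2=\Var_{\hat P_{x,j}}(F^*)$. Lemma~\ref{lem:MP} and $n-1\ge n/2$ give, with probability at least $1-2e^{-\beta_j}$,
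\[
(P_x-\hat P_{x,j})F^*\le2\sqrt{\frac{\hat\sigma^2\beta_j}{n}}+\frac{14B\beta_j}{3n}\le\max\big\{\sqrt{\alpha_j\hat\sigma^2},\alpha_jB\big\}.
\]
The total failure probability is at most $2(N+M)\sum_je^{-\beta_j}=\delta\pi^2/48\le\delta/4$.
\end{proof}

\subsection{Monotonicity and Optimism of the Value Functions}
\begin{lemma}
\label{lem:optimism}
On every outcome, $\bar V^{k+1}\le\bar V^k$ for all $k$. Under $\G_1$, we also have $\bar r^k\ge r$, $\bar F^k\ge F^*$ and $\bar V^k\ge V^*$ for all $k$.
\end{lemma}
\begin{proof}
Both claims follow by backward induction from $\bot$, using that $U_{x,j}$ is monotone (Lemma~\ref{lem:U}).

By \eqref{eq:rbar}, $\bar r^{k+1}\le\bar r^k$. If $\bar V^{k+1}\le\bar V^k$ on layer $h+1$, then $\bar F^{k+1}\le\bar F^k$ on the menus of layer $h$. Hence $U_{x,j}(\bar F^{k+1})\le U_{x,j}(\bar F^k)$ for all $x\in\X_h$ and all $j$. Since $J^{k+1}(x)\ge J^k(x)$, we get $\bar V^{k+1}(x)\le\bar V^k(x)$.

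Under $\G_1$, \eqref{eq:rbar} gives $\bar r^k\ge r$. If $\bar V^k\ge V^*$ on layer $h+1$, then $\bar F^k\ge F^*$ on the menus of layer $h$. Hence $U_{x,j}(\bar F^k)\ge U_{x,j}(F^*)\ge V^*(x)$ for all $x\in\X_h$ and all $j$. Since also $2D\ge V^*(x)$, we get $\bar V^k(x)\ge V^*(x)$.
\end{proof}

\subsection{The Second Good Event -- Martingale Concentration}
Define
\[
e_h^k=\big[\bar V^k(x_h^k)-P_h^k\bar F^k\big]_+,\quad
c_h^k=\big[\bar r^k(i_h^k)-r(i_h^k)\big]_+,\quad
Y_k=\sum_{h=1}^D(e_h^k+c_h^k),\quad Z=\sum_{k=1}^KY_k .
\]
Let $\delta_K=\frac{\delta}{16K(K+1)}$. Let $\G_2$ be the event that, for all $K\ge1$ and both $g\in\{\bar F,\bar F-F^*\}$,
\begin{align}
\sum_{k=1}^K\E[Y_k\mid\Fcal_{k,1}]&\le2Z+12D^2\ln(1/\delta_K),\label{eq:martY}\\
\sum_{k,h}\Big(P_h^k\big[(g^k)^2\big]-g^k(\omega_h^k)^2\Big)&\le\tfrac12\V(g)+8B^2\ln(1/\delta_K).\label{eq:martg}
\end{align}
\begin{lemma}
\label{lem:G2}
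$\Pr(\G_2)\ge1-\delta/4$.
\end{lemma}
\begin{proof}
We have $Y_k\in[0,3D^2]$. The martingale differences $\E[Y_k\mid\Fcal_{k,1}]-Y_k$ are thus bounded by $3D^2$ and have conditional variance at most $3D^2\E[Y_k\mid\Fcal_{k,1}]$. Lemma~\ref{lem:freedman} with $\lambda=1/(6D^2)$ gives \eqref{eq:martY} after rearranging.

Since $|g^k|\le B$, the summands in \eqref{eq:martg} are martingale differences bounded by $B^2$. Squaring is $2B$-Lipschitz on $[-B,B]$, so their conditional variances are at most $4B^2\Var_{P_h^k}(g^k)$. Lemma~\ref{lem:freedman} with $\lambda=1/(8B^2)$ gives \eqref{eq:martg}. The total failure probability is at most $3\sum_K\delta_K\le\delta/4$.
\end{proof}

\subsection{The Third Good Event -- Covering the Value History}
\label{app:cover}
Fix $K$. A \emph{candidate} is a sequence $f=(f^k)_{k\le K}$ of jointly measurable random functions on menus with the following property: on the menus of layer $h$, each $f^k$ is determined by the tapes of the nodes in layers $h+1,\dots,D$. A \emph{class} $\Ccal$ is a family of candidates indexed by a finite deterministic set, whose size we denote by $|\Ccal|$.

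\begin{lemma}[Covers]
\label{lem:cover}
There are classes $\Ccal_{\rm ex}$ and $\Ccal_m$, for all integers $m\ge1$, whose members take values in $[0,B]$ and which satisfy the following.
\begin{enumerate}
\item[(i)] $\ln|\Ccal_{\rm ex}|\lesssim(N+M)L^2$. On every outcome, some member of $\Ccal_{\rm ex}$ equals $\bar F$.
\item[(ii)] $\ln|\Ccal_m|\lesssim NL^2+NDL/m^2$. On every outcome, some member $G_m$ of $\Ccal_m$ satisfies $\|\bar F^k-G_m^k\|_\infty\le2m$ for all $k\le K$.
\end{enumerate}
The indices of these members may depend on the outcome.
\end{lemma}
\begin{proof}
There are at most $(K+1)^q$ nondecreasing sequences of length $K$ in an ordered set of $q+1$ elements, since such a sequence is determined by how often it takes each of the first $q$ values. The same holds for nonincreasing sequences.

A \emph{schedule} $\tau$ assigns to every node $x$ a nondecreasing sequence $(\tau^k(x))_{k\le K}$ in $\{0,\dots,\bar J\}$. There are at most $(K+1)^{N\bar J}$ schedules, and the realized array $(J^k(x))$ is one of them.

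\emph{Part (i).} By \eqref{eq:rbar}, the sequence $(\bar r^k(i))_{k\le K}$ is determined by two items for each $j<\bar J$. The first is the earliest $k\le K$ with $n^{k-1}(i)\ge2^j$, if there is one. The second is the $j$-th estimate capped at $1$, which is a multiple of $2^{-j}$ in $[0,1]$. Each item has at most $K+1$ possible values. So $(\bar r^k)_{k\le K}$ lies in a deterministic set of at most $(K+1)^{2M\bar J}$ sequences of $[0,1]$-valued estimates.

Index $\Ccal_{\rm ex}$ by a schedule and an element of this set. Define the corresponding member by running the planning step of Algorithm~\ref{alg} with these in place of $J^k$ and $\bar r^k$. For a fixed index, the resulting values on layer $h+1$ use only the tapes of layers $h+1,\dots,D$. The member is therefore a candidate. The realized index reproduces $\bar F$.

\emph{Part (ii).} Partition the layers $1,\dots,D$ by their residue modulo $m$. One of the $m$ parts, possibly an empty one, holds at most $N/m$ nodes. Fix such a part and call its layers and nodes \emph{checkpoints}. An index of $\Ccal_m$ consists of a schedule $\tau$ and, for each checkpoint node $x$, a nonincreasing sequence $(w^k(x))_{k\le K}$ of multiples of $m$ in $[0,2D]$. Thus
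\[
\ln|\Ccal_m|\le\Big(N\bar J+\frac Nm\cdot\frac{2D}m\Big)\ln(K+1)\lesssim NL^2+\frac{NDL}{m^2}.
\]
Given an index, set $W^k(\bot)=0$ and define, backward over the layers,
\[
G^k=F_{0,W^k},\qquad
W^k(x)=\begin{cases}w^k(x)&\text{if $x$ is a checkpoint,}\\[2pt]
\min\big\{2D,\ \min_{0\le j<\tau^k(x)}U_{x,j}(G^k)\big\}&\text{otherwise.}\end{cases}
\]
As in part (i), $(G^k)_{k\le K}$ is a candidate. Since $W^k\in[0,2D]$, its values lie in $[0,B]$.

Now fix an outcome, and take $\tau^k=J^k$ and $w^k(x)=m\lfloor\bar V^k(x)/m\rfloor$. This is a valid index because $\bar V^k(x)$ is nonincreasing in $k$ (Lemma~\ref{lem:optimism}). Fix $k$ and let $\epsilon_h=\max_{x\in\X_h}|\bar V^k(x)-W^k(x)|$. Since $\bar r^k\in[0,1]$,
\begin{equation}
\label{eq:onestep}
|\bar F^k(\omega)-G^k(\omega)|\le1+\epsilon_{h+1}\qquad\text{for every menu $\omega$ of layer $h$.}
\end{equation}
We have $\epsilon_{D+1}=0$, and $\epsilon_h\le m$ at checkpoint layers. At any other layer, $\bar V^k(x)$ and $W^k(x)$ are minima over the same batches, so Lemma~\ref{lem:U}(ii) and \eqref{eq:onestep} give $\epsilon_h\le1+\epsilon_{h+1}$. At most $m-1$ consecutive layers in $[D]$ are not checkpoints. Hence $\epsilon_h\le2m-1$ for all $h$, and \eqref{eq:onestep} completes the proof.
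\end{proof}

Let $Q=\lceil\frac12\log_2D\rceil$ and $\bar m=2^Q$, so that $\sqrt D\le\bar m\le2\sqrt D$. For two classes, let $(\Ccal-\Ccal')_b$ be the class of all differences of their members, truncated pointwise to $[-b,b]$. Its size is $|\Ccal||\Ccal'|$. We apply Lemma~\ref{lem:uniform}, with $\eta=\frac{\delta}{4(Q+4)K(K+1)}$, to the following $Q+4$ classes. The last column bounds the quantity $\Lambda$ of that lemma up to an absolute constant.
\begin{center}
\begin{tabular}{llll}
\toprule
Class & Has a member equal to & $b$ & $\Lambda$\\
\midrule
$\Ccal_{\bar m}$ & $G_{\bar m}$ & $B$ & $NL^2$\\
$(\Ccal_m-\Ccal_{2m})_{6m}$, for $m=2^q$, $0\le q<Q$ & $G_m-G_{2m}$ & $6m$ & $NL^2+NDL/m^2$\\
$(\Ccal_{\rm ex}-\Ccal_1)_2$ & $\bar F-G_1$ & $2$ & $(N+M)L^2+NDL$\\
$\{F^*\}$ & $F^*$ & $B$ & $NL^2$\\
$(\Ccal_{\rm ex}-\{F^*\})_B$ & $\bar F-F^*$ & $B$ & $(N+M)L^2$\\
\bottomrule
\end{tabular}
\end{center}
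By Lemma~\ref{lem:cover}, the truncation does not alter the sequences in the second column. Let $\G_3$ be the event that the conclusions of Lemma~\ref{lem:uniform} hold for all these classes and all $K\ge1$. Then $\Pr(\G_3)\ge1-\delta/4$. With Lemmas~\ref{lem:G1} and~\ref{lem:G2}, the event $\G=\G_1\cap\G_2\cap\G_3$ has probability at least $1-\delta$.

\subsection{Regret Analysis}
\label{app:regret}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
Assume $\G$ and fix $K$.

\textbf{Step 1: reduction to $Z$.} If $(\rho,i,y)$ is the option that $\pi^k$ picks from $\omega\sim P_x$, then $\bar F^k(\omega)=\rho+\bar r^k(i)+\bar V^k(y)$. Therefore
\[
\bar V^k(x)-V^{\pi^k}(x)=\bar V^k(x)-P_x\bar F^k+\E_{\omega\sim P_x}\big[\bar r^k(i)-r(i)+\bar V^k(y)-V^{\pi^k}(y)\big].
\]
Unrolling gives $\bar V^k(x_1^k)-V^{\pi^k}(x_1^k)\le\E[Y_k\mid\Fcal_{k,1}]$. By optimism, \eqref{eq:martY} and $D\le N$,
\begin{equation}
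\label{eq:regZ}
\Reg(K)\lesssim Z+DNL .
\end{equation}

\textbf{Step 2: variances.} Let
\[
\Gamma=D^2K+DZ+D^2L,\qquad\Phi=L\sqrt{N\Gamma}+DNL^2 .
\]
Lemma~\ref{lem:variance} below gives $\V(\bar F)\lesssim\Gamma$ and $\V(\bar F-F^*)\lesssim DZ+D^2L$. Hence $\V(F^*)\lesssim\Gamma$. Since $|\bar F^k-G_{\bar m}^k|\le4\sqrt D$, both $\V(\bar F-G_{\bar m})$ and $\hat\V(\bar F-G_{\bar m})$ are at most $16D^2K$. It follows that $\V(G_{\bar m})\lesssim\Gamma$. Applying \eqref{eq:u1} and \eqref{eq:u3}, we obtain
\begin{equation}
\label{eq:top}
\Dev(G_{\bar m})\lesssim\Phi,\qquad\Dev(F^*)\lesssim\Phi,\qquad
\hat\V(\bar F)\le2\hat\V(G_{\bar m})+32D^2K\lesssim\Gamma+D^2NL^2 .
\end{equation}

\textbf{Step 3: bonuses.} The null arm contributes nothing to $\sum c_h^k$, and any other arm is pulled at most once per episode. At its $t$-th pull, for $t\ge2$, the index $j=\lfloor\log_2(t-1)\rfloor$ is available in \eqref{eq:rbar} and satisfies $2^j\ge t/2$. Since $\beta_j\lesssim L$ for $j<\bar J$, the event $\G_1$ gives
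\[
c_h^k\le2\sqrt{\beta_j/2^j}+2^{-j}\lesssim\sqrt{L/t}.
\]
The final bound also holds for $t=1$. There are at most $DK$ pulls in total, so the Cauchy--Schwarz inequality yields $\sum_{k,h}c_h^k\lesssim\sqrt{DMKL}$.

First visits contribute at most $2DN$ to $\sum e_h^k$. At any other visit, $\bar V^k(x_h^k)\le U_{x_h^k,j_h^k}(\bar F^k)$, so
\[
e_h^k\le\big[(\hat P_h^k-P_h^k)\bar F^k\big]_++\sqrt{\alpha_{j_h^k}\Var_{\hat P_h^k}(\bar F^k)}+\alpha_{j_h^k}B .
\]
By \eqref{eq:uses}, $\sum'\alpha_{j_h^k}\le32N\sum_{j<\bar J}\beta_j\lesssim NL^2$. By Cauchy--Schwarz and \eqref{eq:top}, the last two terms sum to $\Ocal(\Phi)$. Altogether,
\begin{equation}
\label{eq:Z}
Z\lesssim\Dev(\bar F)+\Phi+\sqrt{DMKL}.
\end{equation}

\textbf{Step 4: chaining.} Write
\[
\bar F=G_{\bar m}+\sum_{q=0}^{Q-1}\big(G_{2^q}-G_{2^{q+1}}\big)+(\bar F-G_1).
\]
For $m=2^q$ with $q<Q$, inequality \eqref{eq:u2} gives
\[
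\Dev(G_m-G_{2m})\lesssim m\sqrt{DK\big(NL^2+NDL/m^2\big)}\le mL\sqrt{DNK}+\sqrt{D^2NKL}.
\]
It also gives
\[
\Dev(\bar F-G_1)\lesssim L\sqrt{D(N+M)K}+\sqrt{D^2NKL}.
\]
We have $\sum_{q<Q}2^q\le2\sqrt D$, $Q+1\lesssim\ln(2D)$ and $L\sqrt{D^2NK}\le\Phi$. Subadditivity and \eqref{eq:top} therefore yield
\begin{equation}
\label{eq:dev1}
\Dev(\bar F)\lesssim\Phi+L\sqrt{DMK}+\sqrt{D^2NKL}\,\ln(2D).
\end{equation}

\textbf{Step 5: a second bound.} Alternatively, write $\bar F=F^*+(\bar F-F^*)$. By \eqref{eq:top} and \eqref{eq:u1},
\begin{equation}
\label{eq:dev2}
\Dev(\bar F)\lesssim\Phi+L\sqrt{(N+M)(DZ+D^2L)}+D(N+M)L^2\lesssim\Phi+L\sqrt{DMZ}+DML^2,
\end{equation}
where we used $\sqrt M\le M$ for integers $M\ge0$.

\textbf{Step 6: solving for $Z$.} By definition, $\Phi\lesssim L\sqrt{D^2NK}+L\sqrt{DNZ}+DNL^2$. For $u,v\ge0$, the inequality $Z\le u\sqrt Z+v$ implies $Z\le u^2+2v$. Substitute each of \eqref{eq:dev1} and \eqref{eq:dev2} into \eqref{eq:Z}, solve for $Z$, and use \eqref{eq:regZ}. This gives
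\[
\Reg(K)\lesssim L\sqrt{D^2NK}+L\sqrt{DMK}+\min\Big\{DML^2,\sqrt{D^2NKL}\,\ln(2D)\Big\}+DNL^2 .
\]
If $K\ge NL^2$, the last term is at most $L\sqrt{D^2NK}$. If $K<NL^2$, then directly $\Reg(K)\le2DK\le2L\sqrt{D^2NK}$. The theorem follows in both cases.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:R} and~\ref{thm:T}]
Apply Theorem~\ref{thm:general} with $(D,N,M)=(2H,SH(A+1),0)$ and with $(D,N,M)=(H,SH,SAH)$. In both cases $L\lesssim L_0$. The last claim of Theorem~\ref{thm:T} uses $\ln(2H)\le L_0$.
\end{proof}

\subsubsection{A Lemma for Bounding Variance Terms}
\begin{lemma}
\label{lem:variance}
Under $\G_1\cap\G_2$, for all $K\ge1$,
\[
\V(\bar F)\lesssim D^2K+DZ+D^2L\qquad\text{and}\qquad\V(\bar F-F^*)\lesssim DZ+D^2L .
\]
\end{lemma}
\begin{proof}
Let $(g^k,u^k,d_h^k)$ be either $(\bar F^k,\ \bar V^k,\ \rho_h^k+\bar r^k(i_h^k))$ or $(\bar F^k-F^*,\ \bar V^k-V^*,\ c_h^k)$. By Lemma~\ref{lem:optimism}, $g^k$ and $u^k$ take values in $[0,B]$. Moreover, $d_h^k\ge0$, $u^k(\bot)=0$, and
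\[
g^k(\omega_h^k)\le u^k(x_{h+1}^k)+d_h^k,\qquad u^k(x_h^k)\le P_h^kg^k+e_h^k .
\]
For the first triple, these follow from the choice of option and the definition of $e_h^k$. For the second, we also use $F^*(\omega_h^k)\ge\rho_h^k+r(i_h^k)+V^*(x_{h+1}^k)$ and $V^*(x)=P_xF^*$. Now decompose
\begin{align*}
\V(g)={}&\sum_{k,h}\Big(P_h^k[(g^k)^2]-g^k(\omega_h^k)^2\Big)+\sum_{k,h}\Big(g^k(\omega_h^k)^2-u^k(x_{h+1}^k)^2\Big)\\
&+\sum_{k,h}\Big(u^k(x_{h+1}^k)^2-u^k(x_h^k)^2\Big)+\sum_{k,h}\Big(u^k(x_h^k)^2-(P_h^kg^k)^2\Big).
\end{align*}
The first sum is bounded by \eqref{eq:martg}. The third telescopes to a nonpositive number. For the other two, use $p^2-q^2\le2B[p-q]_+$ for $p,q\in[0,B]$. Rearranging,
\[
\V(g)\le4B\sum_{k,h}(d_h^k+e_h^k)+16B^2\ln(1/\delta_K).
\]
The sum on the right is at most $2DK+Z$ for the first triple and equals $Z$ for the second.
\end{proof}

\begin{remark}[Adaptive batching]
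In the protocol of \citet{merlis26}, an agent at $(h,s)$ chooses a range $t\le\min\{\ell,H-h+1\}$, sees all outcomes of the next $t$ steps, and plays these steps before it looks ahead again. This is a menu process of depth $2H$ with $M=0$. The node $(h,s)$, in layer $2h-1$, offers a fixed menu of nodes $(h,s,t)$. The menu of $(h,s,t)$ has an option for each reachable end state $s'$, whose visible reward is the largest total reward on a route to $s'$. The option leads to $(h+t,s')$ through $2t-2$ deterministic waiting nodes with no reward. Indexing the waiting nodes by destination and layer gives $N\le3SH\ell$. For $\ell\le H$, Theorem~\ref{thm:general} thus bounds the regret against the best adaptive batching policy by $\Ocal(\sqrt{H^3S\ell K}\ln\frac{eSHK}{\delta})$ for all $K$.
\end{remark}

\section{Proofs of the Lower Bounds}
\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
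We build random MDPs from independent copies of the bandit problem in Lemma~\ref{lem:bandit}. From the viewpoint of one copy, the parameters and samples of the others are independent randomness. The lemma therefore applies to each copy, and the bounds add. A bound on the average regret then holds for at least one MDP.

\textbf{Unknown transitions.} Let $H_0=\lfloor H/2\rfloor\ge2$ and $q=\min\{K,\lfloor(S-2)/2\rfloor\}$. Use an absorbing good state, an absorbing bad state, and $q$ pairs that each consist of a waiting state and a leaf. Any remaining states are unreachable. The good state pays $1$ at steps $H_0+2,\dots,H$, and all other rewards are zero. Episodes start at the $q$ waiting states in cyclic order, so each pair receives at least $K/(2q)$ episodes.

At a waiting state and a step $h<H_0$, action $1$ stays and the other actions move to the leaf. From step $H_0$ on, all actions move to the leaf. The leaf leads to the good or the bad state, which is reached by step $H_0+2$. An episode thus pays $H-H_0-1\ge H/4$ if it reaches the good state, and zero otherwise.

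With reward lookahead, let each combination of a departure step in $[H_0]$ and an action at the leaf be a bandit arm. Its mean is the probability of reaching the good state. The rewards are deterministic and the same in all instances, so the lookahead reveals nothing. Each pair is a bandit with $n=AH_0$ arms.

With transition or joint lookahead, let only action $1$ at the leaf have a chance of reaching the good state, and let the arms be the $n=H_0$ departure steps. The observations at the waiting state are deterministic. The arm is therefore chosen before anything random is seen in the episode, and only its outcome is revealed.

In all cases, the expected regret is at least $H/4$ times the total bandit regret. By Lemma~\ref{lem:bandit}, it is
\[
\gtrsim Hq\min\{K/q,\sqrt{nK/q}\}=H\min\{K,\sqrt{nqK}\}\gtrsim H\min\{K,\sqrt{nSK}\},
\]
where the last step uses that $q=K$ or $q\ge S/5$. This proves the claims for reward and joint lookahead. For transition lookahead, it gives the bound $\min\{HK,\sqrt{H^3SK}\}$.

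\textbf{Unknown rewards.} Let every action keep the agent in its state, so that transition lookahead reveals nothing. Cycle through $q=\min\{K,S\}$ initial states, and place an independent $A$-armed bandit at each of the $qH$ combinations of state and step. The expected regret is
\[
\gtrsim Hq\min\{K/q,\sqrt{AK/q}\}\ge\min\{HK,\sqrt{H^2SAK}\}.
\]
Taking the larger of the two bounds proves the claim for transition lookahead.
\end{proof}

\section{Auxiliary Lemmas}
\label{app:aux}

\subsection{Concentration Results}
The next lemma adapts the profile argument of \citet{zhang24} to an arbitrary class. It uses the notation of Appendices~\ref{app:data} and~\ref{app:cover}.

\begin{lemma}
\label{lem:uniform}
Fix $K\ge1$, $\eta\in(0,1)$, $b>0$ and a class $\Ccal$ whose members satisfy $|f^k|\le b$. Let
\[
\Lambda=\ln|\Ccal|+N\bar J\ln(K+1)+\ln(2DK/\eta).
\]
With probability at least $1-\eta$, every $f\in\Ccal$ satisfies
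\begin{align}
\Dev(f)&\lesssim\sqrt{\V(f)\Lambda}+b\Lambda,\label{eq:u1}\\
\Dev(f)&\lesssim b\sqrt{DK\Lambda},\label{eq:u2}\\
\hat\V(f)&\lesssim\V(f)+b^2\Lambda.\label{eq:u3}
\end{align}
\end{lemma}
\begin{proof}
Fix a member $f$, a number $\lambda\in\{2^{-t}/b:t\in[DK]\}$, and a map $\kappa$ that assigns an element of $\{0,\dots,K\}$ to each pair $(x,j)$ with $0\le j<\bar J$. Put $f^0=0$ and
\[
\xi_{x,j}(k)=(\hat P_{x,j}-P_x)f^k-\lambda\Var_{P_x}(f^k),\qquad
E_h=\exp\Big(\lambda\sum_{x\in\X_h}\sum_{j<\bar J}2^j\xi_{x,j}(\kappa(x,j))\Big).
\]
Condition on the tapes of the layers after $h$. The functions that appear in $E_h$ are then fixed, and the tape entries of layer $h$ are still independent. Each entry lies in only one batch. A centered variable $X$ with $|\lambda X|\le1$ satisfies $\E e^{\lambda X}\le e^{\lambda^2\E X^2}$, because $e^z\le1+z+z^2$ for $|z|\le1$. Since $\lambda\le1/(2b)$, the conditional expectation of $E_h$ is at most $1$.

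The variables $E_{h+1},\dots,E_D$ are determined by the tapes of the layers after $h$. Integrating out the layers in the order $1,\dots,D$ therefore gives $\E\prod_hE_h\le1$. There are at most $|\Ccal|\cdot DK\cdot(K+1)^{N\bar J}$ choices of $(f,\lambda,\kappa)$. By Markov's inequality and a union bound, with probability at least $1-\eta/2$ we have $\prod_hE_h\le e^\Lambda$ for all of them. Maximizing over $\kappa$ and using $\xi_{x,j}(0)=0$, we get for all $f$ and $\lambda$
\[
\sum_x\sum_{j<\bar J}2^j\max_{k\in[K]}[\xi_{x,j}(k)]_+\le\Lambda/\lambda .
\]
Since $[(\hat P_{x,j}-P_x)f^k]_+\le\lambda\Var_{P_x}(f^k)+[\xi_{x,j}(k)]_+$, inequality \eqref{eq:uses} gives
\[
\Dev(f)\le\lambda\V(f)+2\Lambda/\lambda .
\]
This step is deterministic, so it holds however the visits depend on the tapes.

Let $\lambda^*=\sqrt{\Lambda/\V(f)}\in(0,\infty]$. As $\V(f)\le b^2DK$ and $\Lambda\ge1$, we have $\lambda^*\ge2^{-DK}/b$. Take the largest grid point $\lambda\le\lambda^*$. It either equals $1/(2b)$ or is at least $\lambda^*/2$. Hence $\Dev(f)\le5\sqrt{\V(f)\Lambda}+4b\Lambda$, which is \eqref{eq:u1}.

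If $\Lambda\le DK$, then \eqref{eq:u2} follows from \eqref{eq:u1}. Otherwise it follows from $\Dev(f)\le2bDK$.

For \eqref{eq:u3}, let $\phi^k(\omega)=(f^k(\omega)-P_xf^k)^2$ for a menu $\omega$ of node $x$. These sequences form a class of size $|\Ccal|$ with values in $[0,4b^2]$, and $\V(\phi)\le4b^2\V(f)$. Apply \eqref{eq:u1} to this class, at an additional failure probability of $\eta/2$. Since $\Var_{\hat P_h^k}(f^k)\le\hat P_h^k\phi^k$ and $P_h^k\phi^k=\Var_{P_h^k}(f^k)$,
\[
\hat\V(f)\le\V(f)+\Dev(\phi)\lesssim\V(f)+b\sqrt{\V(f)\Lambda}+b^2\Lambda\lesssim\V(f)+b^2\Lambda.\qedhere
\]
\end{proof}

\subsection{Properties of the Bonus}
Part (i) of the next lemma is the monotonicity property of \citet{zhang21}. We include its short proof.

\begin{lemma}
\label{lem:U}
Let $p$ be a finitely supported distribution, let $\alpha>0$, and let $U(f)=pf+\max\{\sqrt{\alpha\Var_p(f)},\alpha B\}$. For functions $f,g$ with values in $[0,B]$:
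\begin{enumerate}
\item[(i)] if $f\le g$, then $U(f)\le U(g)$;
\item[(ii)] $|U(f)-U(g)|\le\|f-g\|_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $t\in[0,1]$, let $f_t=f+t(g-f)$ and $\sigma_t=\sqrt{\Var_p(f_t)}$. The map $t\mapsto U(f_t)$ is Lipschitz, so it suffices to check its derivative at the points of $(0,1)$ where it exists. If $\sigma_t\le\sqrt\alpha B$, the bonus takes its smallest possible value and has derivative zero. The derivative of $U(f_t)$ is then $p(g-f)\ge0$. Otherwise, it equals
\[
p\Big[(g-f)\Big(1+\frac{\sqrt\alpha\,(f_t-pf_t)}{\sigma_t}\Big)\Big],
\]
which is nonnegative because $|f_t-pf_t|\le B$.

(ii) Let $d=\|f-g\|_\infty\le B$ and $g'=\min\{g,B-d\}$. Both $g'$ and $g'+d$ take values in $[0,B]$, and $f\le g'+d$. By (i), $U(f)\le U(g'+d)=U(g')+d\le U(g)+d$. Exchanging $f$ and $g$ completes the proof.
\end{proof}

\subsection{A Bandit Lower Bound}
This is the standard argument of \citet{auer02}, in the form that we need.

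\begin{lemma}
\label{lem:bandit}
Let $n\ge2$, $T\ge1$ and $\epsilon=\frac18\min\{1,\sqrt{n/T}\}$. Consider $n$ Bernoulli arms, where a uniformly random arm has mean $\frac12+\epsilon$ and the others have mean $\frac12$. Every randomized strategy has expected regret at least $\frac1{32}\min\{T,\sqrt{nT}\}$ over $T$ pulls.
\end{lemma}
\begin{proof}
Let $T_i$ count the pulls of arm $i$. Write $\E_i$ for the expectation when $i$ is the best arm, and $\E_0$ when all means are $\frac12$. The Kullback--Leibler divergence satisfies $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+\epsilon))\le4\epsilon^2$. The chain rule and Pinsker's inequality give $\E_iT_i\le\E_0T_i+T\epsilon\sqrt{2\E_0T_i}$. By Jensen's inequality,
\[
\frac1n\sum_i\E_iT_i\le\frac Tn+T\epsilon\sqrt{\frac{2T}n}\le\frac{3T}4 .
\]
The expected regret is therefore at least $\epsilon T/4$.
\end{proof}

\section{Existing Results}
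\label{app:existing}
\begin{lemma}[\citealp{maurer09}, Theorem 4]
\label{lem:MP}
Let $X_1,\dots,X_n$ be i.i.d.\ in $[0,B]$ with $n\ge2$. Let $\hat\mu$ be their average and $\hat\sigma^2=\frac1n\sum_t(X_t-\hat\mu)^2$. For any $\beta>0$, with probability at least $1-2e^{-\beta}$,
\[
\E X_1-\hat\mu\le\sqrt{\frac{2\hat\sigma^2\beta}{n-1}}+\frac{7B\beta}{3(n-1)} .
\]
\end{lemma}

\begin{lemma}[Freedman-type inequality; see \citealp{beyg11}, Theorem 1]
\label{lem:freedman}
Let $X_1,\dots,X_n$ be martingale differences for a filtration $(\Fcal_t)$, with $|X_t|\le R$. For any fixed $\lambda\in(0,1/R]$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
\sum_{t=1}^nX_t\le\lambda\sum_{t=1}^n\E[X_t^2\mid\Fcal_{t-1}]+\frac{\ln(1/\eta)}{\lambda}.
\]
\end{lemma}

\end{document}
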